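# The Number of Halfspace Depth Values Needed to Reconstruct Integer Data from a Deep Starting Point

Claude

*Autonomous unpublished manuscript*

The halfspace depth function of a finite data set determines the data. We ask how many of its values are needed. Consider at most $n$ points of $\{1,\dots,N\}^p$ in arbitrary position, and suppose that an interior point of the innermost depth contour is known. For fixed $p\ge2$, with $n>2p$ and $N\ge15n^2$, the worst-case number of adaptively chosen values is of exact order $n^{p-1}+n\log N$. The first term is due to data points near that contour: all points outside a reflected $p$-fold enlargement of it can be found from $3p^3n\log_2N$ values. We also show that the convex hull cannot be left out. There are planar data sets, with multiple points, that share all other contours although their empirical distributions differ by more than $1/9$ on a halfplane.

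AMS subject classifications: 62G30, 62H05, 68U05.

Key words and phrases: depth contours, location depth, query complexity, reconstruction algorithm.

## 1. INTRODUCTION

Let $X$ be a data set in $\mathbb R^p$ with $p\ge2$. Points may coincide, so $X$ is a finite multiset, and $X(A)$ denotes the number of its points in a set $A$. The *halfspace depth* (Tukey 1975, Donoho and Gasko 1992) of a point $\theta$ is

$$d_X(\theta)=\min\{X(A);\ A\text{ is a closed halfspace containing }\theta\}. \tag{1.1}$$

An open halfspace containing $\theta$ also holds at least $d_X(\theta)$ data points. The *depth contours* are the convex sets

$$D_k=D_k(X)=\{\theta;\ d_X(\theta)\ge k\}, \tag{1.2}$$

ranging from the convex hull $D_1$ to the innermost nonempty contour $D_{k^*}$. The *outer halfspace* of a facet of a $p$-dimensional polytope is the open halfspace bounded by the hyperplane of that facet and disjoint from the polytope.

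The following facts are essentially known. For the facet count in general position, see Liu, Mosler and Mozharovskyi (2019).

**LEMMA 1.** *For $1\le k\le k^*$, the contour $D_k$ is the intersection of the sets $\operatorname{conv}(S)$, where $S$ is obtained from $X$ by deleting $k-1$ points. If $D_k$ has nonempty interior, each of its facets lies in a hyperplane spanned by data points and has at most $k-1$ data points in its outer halfspace. The number $\phi_k$ of facets is then at most $2\binom{|X|}{p-1}$.*

*Proof.* We have $\theta\notin\operatorname{conv}(S)$ iff some closed halfspace contains $\theta$ and misses $S$. This gives the first statement. The second follows because each facet of $D_k$ lies in a facet of some $\operatorname{conv}(S)$.

Each facet hyperplane thus contains a $(p-2)$-flat spanned by $p-1$ data points. Projecting along this flat turns $D_k$ into a polygon, and the facet hyperplanes containing the flat into distinct edge lines through one point. There are at most two such lines. ∎

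Struyf and Rousseeuw (1999) proved that the list $D_1,\dots,D_{k^*}$ determines $X$. Their algorithm starts at the convex hull and works inward, examining the vertices of every contour. Koshevoy (2002) extended the characterization to weighted points, and Laketa and Nagy (2021) gave a simpler and faster reconstruction. For general distributions the characterization fails (Nagy 2021).

These reconstructions take the whole depth function as input, and the contours can have of order $n^p$ facets in total (see Section 4). Suppose instead that the data are kept secret, and that we may only ask for the depth of points of our choice. How many questions reveal the data?

Finitely many integer answers cannot determine arbitrary real coordinates. We therefore assume that $X$ consists of at most $n$ points of the grid

$$G=\{1,\dots,N\}^p,\qquad N\ge2,$$

with $n$ and $N$ known. A *question* is any point $\theta\in\mathbb R^p$, which may depend on earlier answers. The answer is the integer $d_X(\theta)$ and nothing else.

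Some prior knowledge is also needed. Let $X$ consist of the vertices of a large simplex and one interior point $z$. Every point $\theta\ne z$ of the simplex has depth 1, because one of its barycentric coordinates exceeds that of $z$. To find $z$ we must then search through its possible positions, of which there are of order $N^p$.

We therefore suppose that a deep starting point is given. Consider the data sets whose innermost contour has nonempty interior. Let $Q_p(n,N)$ be the smallest number of questions that always suffices to reconstruct such a data set, given $k^*$ and an interior point of $D_{k^*}$.

**THEOREM 1.** *For each $p\ge2$ there are constants $c_p,c_p'>0$ such that, for all $n>2p$ and $N\ge15n^2$,*

$$c_p\,(n^{p-1}+n\log N)\ \le\ Q_p(n,N)\ \le\ c_p'\,(n^{p-1}+n\log N).$$

The upper bound comes from a more general result, which allows a starting point of any positive depth and locates the source of the term $n^{p-1}$. For a $p$-simplex $T$ with centroid $g$, put $T^*=g-p(T-g)$.

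**THEOREM 2.** *Let $X$ consist of at most $n$ points of $G$, and let $k\ge1$ and an interior point $\theta_0$ of $D_k$ be given.*

(a) *With at most $3p^3n\log_2N$ questions one can find a $p$-simplex $T\subseteq D_k$ and all data points outside $T^*$, with their multiplicities.*

(b) *With at most $3p^3n\log_2N+\phi_k$ questions one can find a submultiset of $X$ containing all copies of all data points of depth at most $k$.*

Recovering a single convex polytope from probes is a classical problem (Dobkin, Edelsbrunner and Yap 1986, Cole and Yap 1987). Black and So (2026) study the recovery of point sets from nearest neighbor queries. We know of no published bounds for depth values. Our bookkeeping uses the halving and Winnow methods of learning theory (Littlestone 1988; see Hegedűs 1995 for halving with queries). The geometric ingredient is that $p(p+1)$ depth values can certify a new data point, even when many shallower points are still unknown.

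Section 2 proves Theorem 2 by a procedure whose computing time is exponential. Section 3 gives a variant for fixed $p$ that runs in time polynomial in $n$ and $N$, at the cost of replacing $\log N$ by $O(\log^3N)$. Section 4 completes the proof of Theorem 1. Finally, Section 5 shows that the questions cannot be confined to the inner contours: for certain planar data with multiple points, all of $D_2,\dots,D_{k^*}$ together leave a fixed fraction of the data undetermined.

## 2. PROOF OF THE UPPER BOUND

Throughout, $C\subseteq X$ is the multiset of data points found so far, initially empty. We call a point $z$ *missing* if $C(\{z\})<X(\{z\})$, and a set *clear* if it contains no missing point. A clear set stays clear when $C$ grows. Note that $d_C\le d_X$, with strict inequality at every missing point.

The first lemma uses depth values to inspect a whole halfspace.

**LEMMA 2.** *Let $H$ be an open halfspace, and let $\eta_1,\dots,\eta_p\in\partial H$ be affinely independent. There is a point $\tau\in H$, depending only on $H$, the $\eta_i$ and $G$, with the following property. If $d_X(\tau)\le d_C(\tau)$ and $d_X(\tau)<d_X(\eta_i)$ for all $i$, then $H$ is clear.*

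*Proof.* For each $z\in G\cap H$, the simplex $\operatorname{conv}\{\eta_1,\dots,\eta_p,z\}$ contains all points of $H$ that are sufficiently close to the centroid of the $\eta_i$. Choose $\tau\in H$ in all these simplices.

Let $A\ni\tau$ be a closed halfspace with $X(A)=d_X(\tau)$. It contains no $\eta_i$, since these points are deeper than $\tau$. The complement of $A$ is convex, so $A$ contains every $z\in G\cap H$. Hence

$$X(H)\le d_X(\tau)\le d_C(\tau)\le C(H),$$

and $H$ is clear. ∎

We call $\tau$ a *test point*.

**LEMMA 3.** *Let the closed halfspace $A$ meet the polytope $K$. There are a vertex $v$ of $K$ and a closed halfspace $\tilde A$ such that $\tilde A\cap K=\{v\}$ and $\tilde A\cap G\subseteq A$, and such that $\partial\tilde A$ contains $v$ but no point of $G\setminus\{v\}$. If $K$ has nonempty interior, we can also arrange that $\tilde A\setminus\{v\}$ is covered by the outer halfspaces of $p$ facets through $v$.*

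*Proof.* Write $A=\{x;\ u'x\ge a\}$. Choose $\tilde u$ close to $u$ such that $\tilde u'x$ is injective on the union of $G$ and the vertex set of $K$. Let $v$ maximize $\tilde u'x$ over $K$, and put $\tilde A=\{x;\ \tilde u'x\ge\tilde u'v\}$. As $\tilde u\to u$, the value $\tilde u'v$ tends to $\max_Ku'x\ge a$. So for $\tilde u$ close enough, the grid points outside $A$ are also outside $\tilde A$.

If $K$ has nonempty interior, we also choose $\tilde u$ outside the span of any $p-1$ facet normals. By Carathéodory's theorem for the normal cone at $v$, we then have $\tilde u=\sum_{i=1}^p\alpha_iu_i$, where the $u_i$ are linearly independent outer normals of facets through $v$ and all $\alpha_i>0$. Suppose that $x\in\tilde A$ satisfies $u_i'(x-v)\le0$ for all $i$. Then equality holds for all $i$, and hence $x=v$. ∎

We cannot apply Lemma 3 to the contours of $X$, because we do not know them. Instead we use contours chosen by a vote. Let $\mathcal V$ be the collection of all data sets $Y$ of at most $n$ grid points that have $\theta_0$ in the interior of $D_k(Y)$ and agree with all answers so far. It always contains $X$. We call $\mathcal V$ *decided* if at every $\theta\in\mathbb R^p$ more than two thirds of its members have the same depth. In that case we denote this depth by $f(\theta)$, and put $F_j=\{\theta;\ f(\theta)\ge j\}$.

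**LEMMA 4.** *If $\mathcal V$ is decided, then $F_1,\dots,F_k$ are polytopes with nonempty interior.*

*Proof.* For any three points, some $Y\in\mathcal V$ has $d_Y=f$ at all three. Since $D_j(Y)$ is convex, it follows that $F_j$ is convex.

Moreover, $F_j$ consists of the points that lie in $D_j(Y)$ for more than half of the $Y\in\mathcal V$. It is therefore a convex finite union of polytopes, and hence a polytope. It contains $\bigcap_{Y\in\mathcal V}D_k(Y)$, which is a neighborhood of $\theta_0$. ∎

The next result identifies new data points. It does not require $f$ to be the depth function of a data set.

**PROPOSITION 1.** *Suppose that $\mathcal V$ is decided and that $F_j\not\subseteq D_j(C)$ for some $j\le k$. From $f$ and $C$ one can choose a point $v$ and at most $p(p+1)$ questions such that, if all answers agree with $f$, then $v$ is missing.*

*Proof.* Take the smallest such $j$. Then

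$$f(\theta)\le d_C(\theta)\qquad\text{for all }\theta\notin F_j. \tag{2.1}$$

Some closed halfspace $A$ with $C(A)<j$ meets $F_j$. Lemma 3 with $K=F_j$ yields $v$, $\tilde A$ and $p$ facets. In each of these facets choose $p$ affinely independent points, one of which is $v$. The questions are these points and the $p$ corresponding test points.

Suppose that all answers agree with $f$. The points on the facets then have depth at least $j$. Each test point $\tau$ has $d_X(\tau)=f(\tau)<j$, and also $d_X(\tau)\le d_C(\tau)$ by (2.1). By Lemma 2 the $p$ outer halfspaces are clear, so $\tilde A\setminus\{v\}$ is clear. On the other hand,

$$X(\tilde A)\ge d_X(v)\ge j>C(A)\ge C(\tilde A).$$

Therefore $v$ is missing. ∎

*Proof of Theorem 2.* We proceed in rounds, updating $\mathcal V$ after each round. There are three situations.

(i) *$\mathcal V$ is not decided.* We ask a question to which no answer is shared by more than two thirds of $\mathcal V$.

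(ii) *$\mathcal V$ is decided, and $F_j\not\subseteq D_j(C)$ for some $j\le k$.* We ask the questions of Proposition 1. If all answers agree with $f$, we add a copy of $v$ to $C$.

(iii) *$\mathcal V$ is decided, and $F_j\subseteq D_j(C)$ for all $j\le k$.* Now $d_X\ge k$ on $F_k$, and (2.1) holds with $j=k$. We can therefore test a facet of $F_k$ by a single question, at a test point $\tau$. The facet *passes* if $d_X(\tau)=f(\tau)$. By Lemma 2 and its proof, its outer halfspace is then clear and holds fewer than $k$ data points. What we test depends on the part of the theorem.

For (a), let $T$ be a simplex of maximal volume spanned by vertices of $F_k$, with barycentric coordinates $\lambda_0,\dots,\lambda_p$. Then $T^*=\{x;\ \lambda_i(x)\le1\text{ for all }i\}$. Replacing the $i$th vertex by $x$ multiplies the volume by $|\lambda_i(x)|$, so $\lambda_i\le1$ on $F_k$. By linear programming duality, each halfspace $\{\lambda_i>1\}$ is covered by the outer halfspaces of at most $p$ facets of $F_k$. We test these at most $p(p+1)$ facets and stop if all of them pass. In that case $T\subseteq D_k(X)$ and the complement of $T^*$ is clear.

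For (b), we test one facet of $F_k$ whose outer halfspace has not passed before, and stop if there is none. When we stop, every missing point lies in $F_k\subseteq D_k(C)$, and therefore has depth at least $k+1$ in $X$. A halfspace that passes is disjoint from $D_k(X)\supseteq F_k$, so it is the outer halfspace of a facet of $D_k(X)$. Hence at most $\phi_k$ of these tests are passed.

It remains to count the other questions. Initially $|\mathcal V|\le(N^p+1)^n$. A round of type (i) costs one question and multiplies $|\mathcal V|$ by at most $2/3$. A round in which some answer disagrees with $f$ costs at most $p(p+1)$ questions and multiplies $|\mathcal V|$ by less than $1/3$. Since $p(p+1)\log_3(3/2)>1$, these two kinds of rounds together cost at most $p(p+1)\,n\log_3(N^p+1)$ questions.

At most $n$ rounds add a point to $C$, and in (a) there is one final round. The total is at most

$$p(p+1)\{n\log_3(N^p+1)+n+1\}\le3p^3n\log_2N,$$

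because $p(p+1)\le\frac32p^2$, and both $\log_3(N^p+1)$ and $2$ are at most $p\log_2N$. ∎

For uniform random data, both the starting point and the term $n^{p-1}$ can be dispensed with.

**COROLLARY 1.** *Fix $p\ge3$, let $N\ge n$, and let $X$ consist of $n$ independent uniform points of $G$. With probability tending to 1 as $n\to\infty$, all of $X$ can be reconstructed from $3p^3n\log_2N$ questions.*

*Proof.* Put $\delta=n^{-2/5}$. By the inequality of Vapnik and Chervonenkis (1971), with probability tending to 1 the empirical and true probabilities of all halfspaces differ by at most $\delta$.

Let $\theta_0$ be the center of $G$. A hyperplane has probability at most $1/N\le\delta$. By symmetry, each open halfspace with $\theta_0$ on its boundary then holds at least $k=\lceil n(1/2-2\delta)\rceil$ points. So $\theta_0$ is interior to each $\operatorname{conv}(S)$ of Lemma 1, and hence to $D_k$.

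The coordinate halfspaces show that $D_k$ lies in the cube with center $\theta_0$ and half-width $4\delta N$. The simplex $T^*$ of Theorem 2(a) lies in the concentric cube that is $2p+1$ times as wide. The expected number of data points in that cube is $O(n\delta^p)$, which tends to zero. ∎

## 3. A POLYNOMIAL TIME ALGORITHM IN FIXED DIMENSION

The collection $\mathcal V$ is exponentially large. In this section we replace it by weights on the grid points, updated as in the Winnow algorithm of Littlestone (1988).

**THEOREM 3.** *For fixed $p$ and rational $\theta_0$, both parts of Theorem 2 can be carried out in time polynomial in $n$, $N$ and the bit length of $\theta_0$, if the term $3p^3n\log_2N$ is replaced by $O(n\log^3N)$.*

Let $\mathcal H$ be the set of hyperplanes spanned by grid points, so $|\mathcal H|\le N^{p^2}$. Fix an open cell $U$ of their arrangement whose closure contains $\theta_0$. By Lemma 1, $U$ lies in the interior of $D_k(X)$.

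**LEMMA 5.** *If $d_X(\theta)=d_C(\theta)=c<k$, then $O(\log N)$ questions yield a clear open halfspace $H\ni\theta$ with $C(H)=c$.*

*Proof.* Choose $\theta_1\in U$ such that no point of the segment $[\theta_1,\theta)$ lies on two hyperplanes of $\mathcal H$. The excluded choices lie in finitely many hyperplanes.

The segment leaves $D_{c+1}(X)$ at one of its crossings with $\mathcal H$, and we find that crossing by bisection. The unique hyperplane of $\mathcal H$ through it carries a facet of $D_{c+1}(X)$ whose outer halfspace $H$ contains $\theta$. By Lemma 1, $c\le C(H)\le X(H)\le c$. ∎

*Proof of Theorem 3.* Give each grid point the initial weight $N^{-p}$, and write $w(A)$ for the total weight in $A$. We now define

$$f(\theta)=\min\{C(A)+I(w(A)\ge1);\ A\text{ is a closed halfspace containing }\theta\}, \tag{3.1}$$

where $I$ is the indicator function. Thus $d_C\le f\le d_C+1$. For $j\ge1$, the set $F_j=\{f\ge j\}$ is the intersection of the sets $\operatorname{conv}(G\setminus A)$ over all closed halfspaces $A$ with $C(A)+I(w(A)\ge1)<j$. So it is a polytope, possibly empty.

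We correct the weights in two ways.

- *Upward.* Suppose that $d_X(\theta)>f(\theta)=d_C(\theta)$. A halfspace $A$ attaining (3.1) has $C(A)=d_C(\theta)$ and $w(A)<1$, and it contains a missing point. We double all weights in $A$.
- *Downward.* Suppose that $d_X(\theta)<\min\{f(\theta),k\}$. Then $d_X(\theta)=d_C(\theta)$, and Lemma 5 gives a clear halfspace $H$. By (3.1) it has $w(H)\ge1$. We set all weights in $H$ to zero.

While a point is missing its weight never decreases, and a weight is doubled only when it is below 1. Hence there are at most $n\lceil p\log_2N\rceil$ upward corrections. Each raises the total weight by less than 1, whereas each downward correction lowers it by at least 1. So there are $O(n\log N)$ corrections in all.

Each round of the algorithm falls into one of two situations.

(i) *$F_j\not\subseteq D_j(C)$ for some $j\le k$.* Take the smallest such $j$, and apply Lemma 3 to $F_j$ and a closed halfspace $A$ that meets it and has $C(A)<j$. As in (2.1), we have $f=d_C<j$ on $\tilde A\setminus\{v\}$.

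We ask for $d_X(v)$. If it is below $j$, we make a downward correction and end the round. Otherwise $\tilde A$ contains a missing point, and we put $B=(\tilde A\cap G)\setminus\{v\}$.

As long as $B$ is nonempty, we ask for the depth of a point $\theta$ with $d_B(\theta)\ge|B|/(p+1)$. Such a point exists by the centerpoint theorem (Rado 1946), and it lies in $\operatorname{conv}(B)\subseteq\tilde A\setminus\{v\}$. If $d_X(\theta)>d_C(\theta)$, we make an upward correction and end the round. If not, Lemma 5 gives a clear halfspace containing at least $|B|/(p+1)$ points of $B$, which we delete from $B$. If $B$ becomes empty, then $v$ is missing and we add a copy of it to $C$. The round costs $O(\log^2N)$ questions.

(ii) *$F_j=D_j(C)$ for all $j\le k$.* Now $f=d_C$ outside $F_k$. Take $\theta_1\in U$. If $\theta_1\notin F_k$, we make an upward correction at $\theta_1$. Otherwise $F_k=D_k(C)$ has nonempty interior by Lemma 1, because $\theta_1$ lies on no hyperplane of $\mathcal H$. We then test facets, and stop, as in situation (iii) of Section 2. A failed test gives an upward correction.

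Apart from the final round and at most $\phi_k$ passed tests in part (b), each round makes a correction or enlarges $C$. This gives the stated number of questions.

For fixed $p$, halfspaces cut $G$ in only polynomially many ways. All polytopes, test points and centerpoints above can therefore be constructed in polynomial time. ∎

## 4. PROOF OF THE LOWER BOUND

We use one family of data sets for each term in Theorem 1. Neither family is in general position. By affine invariance we may take $G=\{0,\dots,N-1\}^p$.

**LEMMA 6.** *Let $m=\lfloor n/(p+1)\rfloor\ge1$ and $r=\lfloor(N-1)/m\rfloor\ge1$. Then $Q_p(n,N)\ge m\log_2r$.*

*Proof.* Let $e_1,\dots,e_p$ be the unit vectors. Take $m$ copies of each of $0,e_1,\dots,e_{p-1}$, together with points $t_1e_p,\dots,t_me_p$, where the $t_i$ are integers with $(i-1)r<t_i\le ir$. This gives $r^m$ data sets.

Each of them splits into $m$ groups whose convex hulls contain the simplex $\operatorname{conv}\{0,e_1,\dots,e_p\}$. So this simplex lies in $D_m$. The halfspaces $\{x_i>0\}$ and $\{\sum_ix_i\le0\}$ cover $\mathbb R^p$ and hold $m$ points each, so $k^*=m$. All these data sets therefore admit the same starting information.

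A halfspace meets the last coordinate axis in a halfline, the whole axis or the empty set. Its counts for two of our data sets thus differ by at most 1, and so do the depth functions. Each question has at most two possible answers, and $q$ questions distinguish at most $2^q$ data sets. ∎

For the other term we hide one point behind one of many facets. Agarwal, Sharir and Welzl (2008) placed points on three parallel lines to obtain a depth region of quadratic complexity in $\mathbb R^3$. We use $p$ parallel lines. In addition we must make sure that no depth value, at any level, tests two hiding places at once.

**PROPOSITION 2.** *Let $p\ge3$, $m\ge2$ and $N>15p^2m^2$. There are a data set $X_0$ of $pm$ grid points and $\binom{m+p-2}{p-1}$ distinct grid points $z_a$ such that the data sets $X_a=X_0\cup\{z_a\}$ have the following properties.*

(a) *All $X_a$ have $k^*=m$, and their innermost contours have a common interior point.*

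(b) *At each $\theta\in\mathbb R^p$, we have $d_{X_a}(\theta)\ne d_{X_0}(\theta)$ for at most one $a$.*

*Proof.* Write the points of $\mathbb R^p$ as $(\lambda,y)$, where $y$ is the height and $\lambda=(\lambda_1,\dots,\lambda_p)$ with $\sum_i\lambda_i=1$ are barycentric coordinates in $\mathbb R^{p-1}$. The prism $\Pi=\{\lambda_i\ge0\text{ for all }i\}$ has $p$ vertical edges. Put

$$h(t)=t(6m-t),$$

and let $X_0$ consist of the points at heights $h(0)<\dots<h(m-1)$ on each edge.

For $b\in\{0,\dots,m-1\}^p$, put $|b|=\sum_ib_i$ and $\ell_b(\lambda)=\sum_i\lambda_ih(b_i)$. Exactly $|b|$ points of $X_0$ lie strictly below the graph of $\ell_b$. Call $b$ *low* if $|b|\le m-1$, and *high* if $|b|\ge(p-1)(m-1)$.

We claim that every closed halfspace $A$ with $X_0(A)<m$ satisfies

$$A\cap\Pi\subseteq\{y<\ell_b\}\text{ for a low }b,\quad\text{or}\quad A\cap\Pi\subseteq\{y>\ell_b\}\text{ for a high }b. \tag{4.1}$$

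Indeed, let $A$ hold $s_i$ points on the $i$th edge. If $\partial A$ is vertical, then $A$ contains no edge and misses $\Pi$. If $A$ is a lower halfspace, take $b_i=s_i$. If it is an upper halfspace, take $b_i=m-1-s_i$.

There are $\binom{m+p-2}{p-1}$ vectors $a$ with $|a|=m-1$. For each of them put $\lambda_i^a=\mu/(6m-2a_i)$, with $\mu$ chosen such that $\sum_i\lambda_i^a=1$. Then $\mu>4m/p$ and $\lambda_i^a>2/(3p)$. Expanding $h$ around $a_i$ gives

$$\ell_b(\lambda^a)-\ell_a(\lambda^a)=\mu(|b|-|a|)-\sum_i\lambda_i^a(b_i-a_i)^2. \tag{4.2}$$

For low $b\ne a$ this is less than $-2/(3p)$. For high $b$ it exceeds

$$\frac{4m}{p}(p-2)(m-1)-(m-1)^2>0.$$

Hence the point $(\lambda^a,\ \ell_a(\lambda^a)-1/(3p))$ satisfies

$$y<\ell_a,\qquad y>\ell_b\ \text{ for low }b\ne a,\qquad y<\ell_b\ \text{ for high }b, \tag{4.3}$$

with a margin of at least $1/(3p)$ in each inequality.

We obtain $z_a$ by rounding $y$ to the nearest multiple of $1/(3p)$, and $\lambda_1,\dots,\lambda_{p-1}$ to the nearest multiples of $1/(15p^2m^2)$. This changes $y$ by at most $1/(6p)$. Since the heights lie in $[0,5m^2)$, it changes each $\ell_b$ by less than $1/(6p)$. So $z_a$ still satisfies (4.3), and all its $\lambda_i$ are positive. In particular the $z_a$ are distinct. After rescaling the axes, all points lie in $G$.

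We now compare the depth functions at a point $\theta$.

(i) *$d_{X_0}(\theta)<m$.* By (4.1) and (4.3), a halfspace attaining this depth contains at most one $z_a$. For all other $a$ we have $d_{X_a}(\theta)=d_{X_0}(\theta)$, and for every $a$ we have $d_{X_a}(\theta)\le m$.

(ii) *$d_{X_0}(\theta)\ge m$.* Fix $a$. Then $\theta\ne z_a$, because $z_a$ lies below the graph of $\ell_a$. If $\lambda_i(\theta)>\lambda_i(z_a)$ for some $i$, then the halfspace $\{\lambda_i\ge\lambda_i(\theta)\}$ contains only the $m$ points of $X_a$ on the $i$th edge. Otherwise $\lambda(\theta)=\lambda(z_a)$, and we use the halfspace

$$\{\lambda_1-\lambda_1(\theta)\ge\varepsilon(y-y(\theta))\},$$

with $\varepsilon$ small and of the same sign as $y(z_a)-y(\theta)$. It misses $z_a$ and all data points off the first edge. In both cases $d_{X_a}(\theta)=d_{X_0}(\theta)=m$.

This proves (b), and shows that $k^*\le m$. Finally, fix any $a$. For small $\varepsilon>0$, the point $(\lambda^a,\ell_a(\lambda^a)+\varepsilon)$ lies in the interior of $\Pi$, strictly above all low graphs and strictly below all high graphs. By (4.1) it is interior to $D_m(X_0)$, which proves (a). ∎

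*Proof of Theorem 1.* The upper bound follows from Theorem 2(b) with $k=k^*$, together with Lemma 1.

Since $N\ge15n^2$, we have $r\ge\sqrt N$ in Lemma 6. This gives a lower bound of order $n\log N$, and settles the case $p=2$.

For $p\ge3$, apply Proposition 2 with $m=\lfloor(n-1)/p\rfloor$, and answer every question with the value of $d_{X_0}$. Each answer excludes at most one $X_a$. Therefore

$$Q_p(n,N)\ge\binom{m+p-2}{p-1}-1,$$

which is of order $n^{p-1}$. The larger of the two lower bounds is at least half their sum. ∎

Identity (4.2) also applies when $|a|=j-1$ with $j\le m$. It then shows that the graph of $\ell_a$ carries a facet of $D_j(X_0)$. The full list of contours of $X_0$ thus has of order $n^p$ facets.

## 5. THE CONVEX HULL CANNOT BE LEFT OUT

Our procedures start from a deep point, but may ask questions at any lower depth. The convex hull is the contour most sensitive to outliers, so one might hope that the inner contours at least determine the inner data points. This can fail even when only two observations lie outside $D_2$.

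**THEOREM 4.** *For every $m\ge1$ there are planar data sets $X$ and $Y$, each consisting of $n=9m+3$ points with rational coordinates, some of them coincident, such that*

$$D_k(X)=D_k(Y)\qquad\text{for all }k\ge2,$$

*while $X(A)-Y(A)=m+1>n/9$ for some halfplane $A$. Only two points of each data set lie outside $D_2$, and $X$ has points of depth $3,6,\dots,3m$ that do not belong to $Y$.*

*Proof.* In the $(\xi,\zeta)$-plane, let $X$ consist of the points

$$x_i=\frac{(-3,1)}{6i+5}\quad(0\le i\le m),\qquad a_i=\frac{(-3,1)}{6i+3},\quad b_i=\frac{(3,1)}{6i+3}\quad(1\le i\le m),$$

together with $3m+1$ copies of $l=(-1,0)$, $3m$ copies of $r=(1,0)$, and the point $q=(3,0)$. Let $Y$ be the mirror image of $X$ under $\xi\mapsto-\xi$. The halfplane $\{\xi\le0\}$ holds $5m+2$ points of $X$ and $4m+1$ points of $Y$. We will show that $D_k(X)$ is mirror symmetric for all $k\ge2$.

A point with $\zeta>0$ has depth at most $3m+1$, and a point with $\zeta<0$ has depth 0. On the axis $\zeta=0$ the depth equals the univariate depth relative to the data on that axis, because a slightly tilted lower halfplane avoids all other data. This depth is $3m+1$ on $[l,r]$ and at most 1 elsewhere. Hence $k^*=3m+1$.

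Fix $i$ with $1\le i\le m$. On $\{\zeta>0\}$ we use the projective coordinates

$$u=\frac{1+\xi}{2\zeta}-3i,\qquad v=\frac{1-\xi}{2\zeta}-3i.$$

The mirror reflection interchanges $u$ and $v$. Segments remain segments, and segments ending in $r$, $l$ and $q$ become halflines with directions $(1,0)$, $(0,1)$ and $(2,-1)$. In these coordinates

$$x_{i-1}=(-2,1),\qquad a_i=(0,3),\qquad b_i=(3,0),\qquad x_i=(1,4).$$

Of the other data points with $\zeta>0$, exactly $3i-3$ have $u,v\le0$. We call these *early*. The remaining ones have $u,v\ge3$.

After multiplication by $\zeta$, an inequality $\alpha u+\beta v\ge\gamma$ with $\alpha,\beta\ge0$ defines a closed halfplane in $(\xi,\zeta)$. This halfplane contains $l$ and $r$, and it contains $q$ iff $\beta\le2\alpha$. Let $K_k$ be the polygon given by $\zeta\ge0$ and the inequalities for level $k$ in the following table.

| $k$ | Inequality | Violating data points, apart from early ones |
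|---|---|---|
| $3i-1$ | $u\ge0$ | $x_{i-1}$ |
| | $v\ge0$ | $q$ |
| | $u+v\ge3$ | $x_{i-1}$ |
| $3i$ | $u\ge1$ | $x_{i-1},\ a_i$ |
| | $v\ge1$ | $b_i,\ q$ |
| | $2u+v\ge6$ | $x_{i-1},\ a_i$ |
| | $u+2v\ge6$ | $x_{i-1},\ b_i$ |
| $3i+1$ | $u\ge3$ | $x_{i-1},\ a_i,\ x_i$ |
| | $v\ge3$ | $x_{i-1},\ b_i,\ q$ |

Each inequality is violated by at most $k-1$ data points, so $D_k(X)\subseteq K_k$.

For the reverse inclusion it suffices to consider the vertices of $K_k$. These are $l$ and $r$, which have depth $3m+1$, and the points in the next table.

| $k$ | Vertex $(u,v)$ | Groups of data points |
|---|---|---|
| $3i-1$ | $(0,3)$ | $\{x_{i-1}\},\ \{a_i\}$ |
| | $(3,0)$ | $\{b_i\},\ \{x_{i-1},q\}$ |
| $3i$ | $(1,4)$ | $\{x_{i-1}\},\ \{a_i\},\ \{x_i\}$ |
| | $(2,2)$ | $\{x_{i-1}\},\ \{x_i,b_i\},\ \{a_i,q\}$ |
| | $(4,1)$ | $\{x_{i-1}\},\ \{b_i\},\ \{a_i,q\}$ |
| $3i+1$ | $(3,3)$ | $\{x_{i-1}\},\ \{a_i\},\ \{b_i\},\ \{x_i,q\}$ |

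Taking the early points as singletons as well, we have $k$ disjoint groups for each vertex. The convex hull of each group contains a point whose $u$ and $v$ are at most those of the vertex. For the pairs, note that $[x_{i-1},q]$ contains $(0,0)$, that $[x_i,b_i]$ contains $(2,2)$, that $[a_i,q]$ contains $(2,2)$ and $(4,1)$, and that $[x_i,q]$ contains $(3,3)$.

Add a copy of $l$ to each group, and a copy of $r$ to each group that does not contain $q$. There are enough copies, because for $k=3m+1$ one group contains $q$. Since $r\in[l,q]$, each convex hull now contains $l$ and $r$, and therefore the vertex. Every halfplane containing the vertex thus holds at least $k$ data points.

It follows that $D_k(X)=K_k$ for $2\le k\le3m+1$. These polygons are symmetric in $u$ and $v$, so they are also the contours of $Y$. The first table shows that only $x_0$ and $q$ lie outside $D_2$, and that $x_i$ has depth $3i$ for $1\le i\le m$. None of the $x_i$ belongs to $Y$. ∎

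The example uses multiple and collinear points. We leave open whether the same can happen in general position.
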